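# A Short Proof that Power Grid Defense Against Cascading Failure is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A grid operator who knows exactly which stations will be attacked may still be unable to harden all of them. Shakarian, Lei, and Lindelauf modeled this situation as a cascading failure game and proved that the defender's best-response problem is NP-complete against a deterministic attacker with more resources. Their proof builds a network from a set cover instance and needs that network to be free of cascades. We give a simpler proof that lets the cascade do the work. A regular graph is used as the grid without modification, with every node both producing and consuming power. For a suitable capacity margin, a defense of $k$ nodes keeps some customer supplied exactly when it is a $k$-clique. Hence, when the margin is part of the input and nodes may have both roles, it is NP-hard to decide whether even one customer can be saved. We also recover the other two hardness theorems for the game, and show separately that the main theorem holds for every fixed rational margin with disjoint producers and consumers.

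**Keywords:** power grid defense, cascading failure, NP-completeness

## 1. Introduction

The loss of a few stations in a power grid shifts load onto the remaining lines, which may then fail in turn [4, 9]. Shakarian, Lei, and Lindelauf [10] turned this process into a game between an attacker who destroys nodes and a defender who hardens them. Their main complexity result, Theorem 1 of [10], is that the defender's best-response problem is NP-complete when the attacker has the larger budget, even if the attack is known with certainty.

In this paper, we give a new proof of that theorem. It rests on one observation: if every node both produces and consumes power, then a line $ij$ carries load $1/\deg(i)+1/\deg(j)$. A line therefore survives only if its endpoints keep enough neighbors, and the capacities can be set so that $k$ nodes have enough neighbors only when they form a clique. In Section 2, we recall the model. In Section 3, we prove the theorem and compare the two arguments. We then treat mixed attacks, the attacker's problem, and fixed capacity margins, none of which is needed for the main proof. Related work is discussed in Section 4. The only outside results we use are the NP-hardness of Clique and Vertex Cover [7].

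## 2. Technical Preliminaries

The model is that of [10]. A grid is a simple undirected graph $G=(V,E)$ with source nodes $V_{src}\subseteq V$ and load nodes $V_{ld}\subseteq V$. These two sets may overlap. For a node $t$ of a subgraph $W$ of $G$, let $\mathcal N_W(t)$ be the set of sources other than $t$ that are nearest to $t$ in $W$. It is empty if no such source can be reached.

**Definition 2.1 (Edge Load).** The load of an edge $ij$ of $W$ is
$$
\mathit{load}_W(ij)=\sum_{t\in V_{ld}\cap V(W)}\ \sum_{s\in\mathcal N_W(t)}\frac{\sigma_W(s,t\mid ij)}{|\mathcal N_W(t)|\,\sigma_W(s,t)},
$$
where $\sigma_W(s,t)$ counts the shortest $s$–$t$ paths in $W$ and $\sigma_W(s,t\mid ij)$ counts those that use $ij$.

Given a *capacity margin* $\alpha\ge0$, the capacity of $ij$ is $c_{ij}=(1+\alpha)\,\mathit{load}_G(ij)$, computed once in the intact grid.

**Definition 2.2 (Failure Operator).** The graph $\mathbf F(W)$ is obtained from $W$ by deleting all edges with $\mathit{load}_W(ij)>c_{ij}$. Iterating $\mathbf F$ leads to a fixed point, denoted $\mathbf F^*(W)$.

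The attacker picks a set $V_a$ of at most $k_a$ nodes, and the defender picks a set $V_d$ of at most $k_d$ nodes. The nodes of $V_a\setminus V_d$ are destroyed.

**Definition 2.3 (Payoff Function).** A load node is *supplied* if it belongs to $\mathbf F^*(G-(V_a\setminus V_d))$ and has a path in that graph to a source other than itself. The payoff $p_G(V_a,V_d)$ is the number of nodes of $V_{ld}$ that are not supplied.

Thus a destroyed or isolated load node counts toward the payoff even if it is also a source. This is how the payoff is evaluated in [10], whose Theorem 3 is proved with $V_{src}=V_{ld}=V$.

Mixed strategies $\mathbf{Pr}_a,\mathbf{Pr}_d$ are given by listing the sets that have positive probability, together with those probabilities. We write $|\mathbf{Pr}_a|$ for the length of the list. All numerical inputs are rationals written in binary.

We shall reduce from Clique on regular graphs, which is well known to be NP-hard (see, e.g., [3, 8]). For completeness, we include a version of the standard padding argument.

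**Fact 2.1.** *Given a $d$-regular graph and an integer $k$ with $3\le k\le d$, it is NP-hard to decide whether the graph has a $k$-clique.*

*Proof.* Let $H$ be any graph on $d$ vertices, with $3\le k\le d$. Take copies $H_i,H'_i$ of $H$ for $i\in\mathbb Z_d$. Join the copy of each vertex $v$ in $H_i$ to its copies in $H'_{i+1},\dots,H'_{i+d-\deg(v)}$. The result is $d$-regular. No new edge lies in a triangle: the third vertex would be another copy of $v$, and the copies of $v$ induce a bipartite graph. So the result has a $k$-clique iff $H$ does. ∎

## 3. Computational Complexity

We begin with the defender's problem.

**Grid-Defend Deterministic Best Response (GD-DBR)**
INPUT: A grid $G$, a mixed strategy $\mathbf{Pr}_a$ on sets of size at most $k_a$, a budget $k_d$, and numbers $X,\alpha$.
OUTPUT: "Yes" iff some $V_d\subseteq V$ with $|V_d|\le k_d$ satisfies $\sum_{V_a}\mathbf{Pr}_a(V_a)\,p_G(V_a,V_d)\le X$.

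Suppose that $V_{src}=V_{ld}=V$. The sources nearest to a node are then its neighbors, so each non-isolated node divides one unit of load equally among its edges. Hence, for every edge $ij$ of every subgraph $W$,
$$
\mathit{load}_W(ij)=\frac1{\deg_W(i)}+\frac1{\deg_W(j)}. \tag{1}
$$

**Theorem 1** ([10, Theorem 1]). *GD-DBR with $k_a>k_d$ is NP-complete, even if $|\mathbf{Pr}_a|=1$ and $X$ is an integer.*

*Proof.* For membership in NP, take $V_d$ as the certificate. A cascade has at most $|E|+1$ rounds. In each round, breadth-first search gives the path counts in Definition 2.1, which have polynomially many bits. So the expected payoff can be computed exactly in polynomial time.

For hardness, let $G=(V,E)$ be a $d$-regular graph on $n$ nodes, and let $3\le k\le d$. Use $G$ itself as the grid, with a single attack $V_a$, and set
$$
V_{src}=V_{ld}=V_a=V,\qquad k_a=n,\qquad k_d=k,\qquad 1+\alpha=\frac d{k-1},\qquad X=n-1.
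$$
Then $k_a>k_d$ and $\alpha>0$, and by (1) every edge has capacity $2/(k-1)$. Only the nodes of $V_d$ survive the attack, and the payoff is at most $X$ iff $W=\mathbf F^*(G[V_d])$ has an edge.

If $V_d$ is a $k$-clique, each of its edges carries exactly $2/(k-1)$, so none fails.

Conversely, suppose $W$ has an edge $ij$. All degrees in $W$ are at most $k-1$, and no edge of $W$ is overloaded. By (1), both ends of every edge therefore have degree exactly $k-1$. So $i$ and its $k-1$ neighbors make up all of $V_d$, and each of them has degree $k-1$. That is, $V_d$ is a $k$-clique. ∎

Table 1 compares this argument with the original one.

| Step | Proof in [10] | Proof above |
|---|---|---|
| Starting problem | Set Cover | Clique on regular graphs |
| Grid | Incidence network of sets and elements | The input graph |
| Cascade | Must be ruled out after the attack | Performs the clique test; only its fixed point is examined |
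| Recovering a solution | Exchange defended loads for sources, then translate back to sets | The defense is the clique |

*Table 1: The two proofs of Theorem 1.*

In [10], the absence of a cascade is attributed to the network being bipartite. The conclusion is correct for the large margin chosen there, but it requires a load estimate, since lines in such networks do fail at small margins (see Proposition 3.1). In the proof above, equation (1) is the entire load calculation.

The threshold $X=n-1$ also gives more than NP-completeness.

**Corollary 3.1.** *When $\alpha$ is part of the input and $V_{src}$ and $V_{ld}$ may overlap, it is NP-hard to decide whether the defender can keep at least one load node supplied against a deterministic attack.*

Unless P = NP, no polynomial-time defense heuristic in this setting can therefore guarantee any positive fraction of the optimal number of supplied nodes.

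Next we consider a defender who has the larger budget but faces a mixed attack. Equation (1) handles this case as well.

**Theorem 2** ([10, Theorem 2]). *GD-DBR with $|\mathbf{Pr}_a|>1$ and $k_a>1$ is NP-complete, even if $k_d>k_a$ and $X$ is an integer.*

*Proof.* Membership in NP was shown above. Let $(H,k)$ be an instance of Clique with $n$ vertices and $m\ge\binom k2$ edges, where $k\ge3$. Let $G=(V,E)$ be a complete graph on $nm$ nodes that include the vertices of $H$. Set $V_{src}=V_{ld}=V$ and $\alpha=0$. By (1), destroying any node overloads every remaining edge. So the payoff is $0$ if $V_a\subseteq V_d$, and $nm$ otherwise.

Let the attacker choose the two ends of a uniformly random edge of $H$, and set $k_a=2$ and $k_d=k$. If $V_d$ contains both ends of exactly $q$ edges of $H$, the expected payoff is $n(m-q)$. The defender can bring this down to $X=n\big(m-\binom k2\big)$ iff $H$ has a $k$-clique. ∎

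We now turn to the attacker.

**Grid-Attack Deterministic Best Response (GA-DBR)**
INPUT: A grid $G$, a mixed strategy $\mathbf{Pr}_d$ on sets of size at most $k_d$, a budget $k_a$, and numbers $X,\alpha$.
OUTPUT: "Yes" iff some $V_a\subseteq V$ with $|V_a|\le k_a$ satisfies $\sum_{V_d}\mathbf{Pr}_d(V_d)\,p_G(V_a,V_d)\ge X$.

Here we keep the reduction of [10], apart from the value of $\alpha$, and only note that (1) verifies it.

**Theorem 3** ([10, Theorem 3]). *GA-DBR is NP-complete.*

*Proof.* Membership in NP is as before, with certificate $V_a$. Given a Vertex Cover instance $(G,k)$ on $n$ nodes, set $V_{src}=V_{ld}=V$, $k_a=k$, $k_d=0$, and $X=\alpha=n$. By (1), all capacities exceed $2$ and no load does, so no edge is ever overloaded. The payoff is $n$ iff $G-V_a$ has no edges, that is, iff $V_a$ is a vertex cover. ∎

Finally, our proof of Theorem 1 gives each node both roles, whereas the original instances have disjoint sources and loads and $X=0$. Both proofs let $\alpha$ depend on the input. The following complement shows that neither overlapping roles nor a varying margin is essential. It uses the network of [10], restricted to elements that lie in exactly two sets.

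**Proposition 3.1.** *For every fixed rational $\alpha\ge0$, Theorem 1 remains true when $V_{src}\cap V_{ld}=\emptyset$ and only sources are attacked. For $\alpha\ge1$, one may also require $X=0$.*

*Proof.* Let $H$ have $n$ vertices and $m$ edges, and let $2\le k<n$. Make each vertex of $H$ a source, and subdivide each edge by a load node. Set $V_a=V_{src}$, $k_a=n$, and $k_d=k$. In any subgraph, a line at a load node $t$ carries $1/\deg(t)$, so all capacities are $(1+\alpha)/2$. A load node that keeps both of its sources stays supplied. One that keeps a single source stays supplied iff $\alpha\ge1$, and one that keeps neither is isolated.

For $\alpha\ge1$, the payoff is therefore the number of edges of $H$ with no end in $V_d$, and $X=0$ expresses Vertex Cover. For $\alpha<1$, it is $m$ minus the number of edges of $H$ with both ends in $V_d$, and $X=m-\binom k2$ expresses Clique. ∎

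## 4. Related Work

The game and the statements of Theorems 1–3 are due to Shakarian, Lei, and Lindelauf [10], and theirs is the only earlier proof of Theorem 1 that we know of. The choice $V_{src}=V_{ld}=V$ also comes from their paper, where it is used for the attacker's problem with a margin large enough to prevent overloads. The new step here is to use it for the defender, with a margin at which only a clique survives. Overload models based on shortest paths go back to [4, 9]. Their collapse at zero margin, which we exploit in Theorem 2, is a familiar phenomenon [5]. Forcing a clique through constraints on size and degree is a standard device for degree-constrained subgraph problems; see, for instance, [1, 8].

Hardness results are also known for other models of infrastructure defense. Banerjee et al. [2] study hardening under Boolean dependency rules. They reduce from Set Cover when one supplier suffices, and from a densest subhypergraph problem when all suppliers are needed. The two cases of Proposition 3.1 follow the same pattern, with the margin deciding which rule applies. Shreedhar et al. [11] use densest subgraphs to show hardness of attacking the substations that feed Internet facilities. Gutowski et al. [6] prove hardness of best responses to mixed strategies in graph division games.

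## 5. Conclusion

When every node is both a source and a load, edge loads depend only on degrees, and the cascade on a regular graph can be made to test for a clique. This gives a short proof that the defender's best-response problem is NP-complete, and shows that saving a single customer is already hard. The latter statement uses overlapping roles and a margin that depends on the input. A natural next step is to determine how well the number of supplied customers can be approximated on sparse grids with a fixed margin.
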